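\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\id}[1]{1_{\{#1\}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp Error Bounds for the Diffusion Approximation of State-dependent Limited Processor Sharing Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the accuracy of the diffusion approximation for a processor sharing server with a state-dependent speed and a static concurrency limit. Gupta and Zhang proved that the scaled workload and head count converge weakly when the limit is of order $r$ and the speed is within order $1/r$ of the offered load. We find the rates of convergence. We assume renewal arrivals, moments of order $p>4$ for interarrival times and job sizes, and a job size distribution with an absolutely continuous component. The derivative of the drift function must have bounded variation, and the scaled speeds must match the drift to order $1/r$.

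On finite horizons, from any initial state obeying a third-moment bound, we couple the scaled workload to its limit with error of order $r^{2/p-1}$ in probability. Under exponential moments the order is $(\log r)/r$. After a vanishing initial layer, the error for the head count has order $\sqrt{(\log r)/r}$. In steady state, under a stability condition, the error is $O(1/r)$ in Wasserstein distance for the workload and in mean for the head count. Thus the Gupta--Zhang formula for the mean number of jobs, a quantity of order $r$, is off by a bounded number of jobs. Examples show that the rates are optimal, in the case of $r^{2/p-1}$ up to a logarithm.

The proofs rest on an exact convolution equation for the head count, whose kernel is a strict contraction in $L^2$.
\end{abstract}

\section{Introduction}

Suppose that the operator of a database server must decide how many transactions may run at once. Running more of them lets short transactions pass long ones. It also changes the speed of the server, because the transactions compete for memory. The \emph{State-dependent Limited Processor Sharing} (Sd-LPS) queue models this decision. Up to $k$ jobs share the server equally, $n$ jobs in service are processed at total speed $\mu(n)$, and all other jobs wait in order of arrival.

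Gupta and Zhang \cite{GZ} analyzed this queue when $k$ is proportional to a large parameter $r$ and $\mu(\cdot)$ differs from the offered load by order $1/r$. Their main theorem says that the scaled workload converges weakly to a reflected Brownian motion (RBM) with state-dependent drift, and that the scaled head count converges to a piecewise linear function of this RBM. They also prove convergence of the steady-state distributions. From the limit they derive a formula for the mean number of jobs, which they use to choose $k$.

These results do not say how accurate the approximation is. There is a reason to expect it to be worse than for a queue that serves one job at a time. The number of jobs in service fluctuates by order $\sqrt r$ around the value predicted by the workload, and these fluctuations feed back into the speed. A direct estimate therefore suggests an error of $\sqrt r$ jobs in the mean. We show that the fluctuations cancel and that the error is bounded.

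\subsection*{Contributions}
All results assume (A1) and (A2) of Section~\ref{sec:regime}. These require moments of order $p>4$, an absolutely continuous component in the job size distribution, and a sufficiently regular service rate curve.
\begin{enumerate}
\item We strengthen the weak convergence in \cite[Theorem~1]{GZ} to a coupling with explicit rates (Theorem~\ref{thm:path}). The initial state needs a third-moment bound, but it need not be close to the collapsed states required in \cite{GZ}. If it is not, the head count estimate starts at scaled time $r^{-1/2}$.
\item Under a stability condition, we strengthen \cite[Theorem~2]{GZ} to an $O(1/r)$ error bound in steady state (Theorem~\ref{thm:ss}). The formula for the mean number of jobs then has bounded absolute error. Among uniformly stable static limits, the one it selects is optimal up to a bounded number of jobs (Corollary~\ref{cor:mean}).
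\item We show by examples that the rates cannot be improved under these assumptions, except possibly for a logarithm in the polynomial-moment case (Proposition~\ref{prop:lower}).
\end{enumerate}
The constants are uniform over all concurrency limits between $1$ and a multiple of $r$. Our hypotheses are not contained in those of \cite{GZ}, nor do they contain them. For example, we allow atoms in the job size distribution but exclude purely singular distributions.

\subsection*{Related work on LPS systems}
Gromoll \cite{Gromoll} proved the diffusion limit for processor sharing. Zhang, Dai and Zwart \cite{ZDZ} proved it for the constant-speed LPS queue, and Zhang and Zwart \cite{ZZ} treated its steady state. The first two papers assume job size moments of order above four. Like \cite{GZ}, they obtain state space collapse by Bramson's compactness method \cite{Bramson}, which gives no rate. Puha and Williams \cite{PW} give rates for the processor sharing fluid model. Grosof, Harchol-Balter and Scheller-Wolf \cite{WCFS} bound the mean response time in a class of models with Poisson arrivals that includes constant-speed LPS, but their additive term grows with the concurrency limit. Kobayashi, Miyazawa and Sakuma \cite{KMS} study weak limits of the stationary distribution of a state-dependent single-server queue. We know of no earlier rate of convergence for the LPS queue with general job sizes in the present regime, even at constant speed.

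\subsection*{Related work on error bounds and methods}
Our steady-state argument uses the generator comparison form of Stein's method, developed for queues by Gurvich \cite{Gurvich} and by Braverman and Dai \cite{BD}. The latter combine it with a finite-dimensional state space collapse. Single-server queues with general distributions are treated in \cite{HG,GW,BS}. At the process level we use the Koml\'os--Major--Tusn\'ady approximation \cite{KMT} and its version for stopped sums \cite{CDH,BaSh1,BaSh2}.

Measuring time by attained service is a standard device for processor sharing; see \cite{GPW}. Our convolution equation resembles Reed's equation for the $G/GI/N$ queue \cite{Reed}, with a different, signed kernel. Passing from a bound on the Fourier transform of the kernel to stability of the equation is the small-gain argument of feedback theory \cite{Zames}. What we add is the equation for this model, the identity \eqref{eq:gap} that makes it contractive, and an averaging estimate that remains sharp where the concurrency limit starts to bind.

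\subsection*{Outline}
Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:results} states the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Model and Diffusion Scaling}\label{sec:model}

\subsection{Stochastic model and notation}
Jobs arrive according to a renewal process $\Lambda$. The interarrival times $u_1,u_2,\dots$ are positive, with mean $1/\lambda$ and squared coefficient of variation (SCV) $c_a^2$. Job sizes are i.i.d.\ and independent of $\Lambda$. A generic size $v$ has distribution $G$ on $(0,\infty)$, mean $m$ and SCV $c_s^2$. Write $\bar G=1-G$, and let $G_e$ be the distribution with density $\bar G/m$. Put
\[
m_e=\frac{1+c_s^2}{2}\,m,\qquad \rho=\lambda m,\qquad \sigma^2=\lambda m^2(c_a^2+c_s^2).
\]
Thus $m_e$ is the mean of $G_e$ and $\rho$ is the rate at which work arrives.

Of the $X(t)$ jobs present at time $t$, $Z(t)=X(t)\wedge k$ are in service and $Q(t)=X(t)-Z(t)$ wait in a first-come-first-served buffer. Each job in service is processed at rate $\mu(Z)/Z$. Let $W$ be the total workload and $R$ the remaining work of the jobs in service. We also use
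\[
V=R+mQ,\qquad Y=m_eZ+mQ,\qquad D=Y-V=m_eZ-R.
\]
Here $V$ is the workload with waiting jobs counted at their mean size, and $Y$ is the workload predicted by the head count. State space collapse means that $D$ is small. Define
\[
z(w)=\frac{w}{m_e}\wedge k,\qquad q(w)=\frac{(w-km_e)^+}{m},\qquad \Delta(w)=z(w)+q(w).
\]
Then $Z=z(Y)$, $Q=q(Y)$, $X=\Delta(Y)$ and $m_ez(w)+mq(w)=w$.

\subsection{Asymptotic regime}\label{sec:regime}
The laws of $u_1$ and $v$ are fixed, as is a constant $L\ge1$. The limit $k$, the curve $\mu$, the function $\theta$ below and the initial state may depend on $r$. Put $K=k/r$.
\begin{description}
\item[(A1)] $\E u_1^p+\E v^p<\infty$ for some $p>4$, and $G$ has a nonzero absolutely continuous component.
\item[(A2)] $1\le k\le Lr$. There is a Lipschitz function $\theta$ on $[0,K]$ such that $\|\theta\|_\infty$, $\|\theta'\|_\infty$ and the total variation of $\theta'$ are at most $L$, and
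\[
\big|r(\mu(n)-\rho)-\theta(n/r)\big|\le L/r,\qquad 1\le n\le k.
\]
\item[(A3)] The jobs initially in service have residual sizes $y_i>0$ with $Q(0)+\sum_i(1+y_i)^3\le Lr$. The jobs initially waiting have i.i.d.\ sizes with law $G$, independent of everything else.
\item[(A4)] $\theta(K)\ge1/L$.
\end{description}
We take the $y_i$ and $Q(0)$ to be deterministic; random initial states are handled by conditioning. The letters $C$ and $c$ denote positive constants that depend only on $L$, $p$, the two laws and any other parameters declared fixed. We always assume $r\ge r_0$, where $r_0$ has the same dependence. In particular $\rho/2\le\mu(n)\le2\rho$.

The scaled processes are $\hat W(t)=W(r^2t)/r$ and $\hat X(t)=X(r^2t)/r$. Let
\[
\theta_K(w)=\theta\big((w/m_e)\wedge K\big),\qquad \Delta_K(w)=\Delta(rw)/r.
\]
The limit in \cite{GZ} is the RBM $W^*$ on $[0,\infty)$ with drift $-\theta_K(W^*)$ and variance $\sigma^2$. Under (A4), its stationary law $W^*(\infty)$ has density proportional to $\exp(-2\sigma^{-2}\int_0^w\theta_K)$.

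\section{Error bounds for the Sd-LPS queue with a static concurrency level}\label{sec:results}

\subsection{An approximation with bounded error}
We begin with the consequence that matters most for choosing $k$. Let $\pi(n)\propto\prod_{i=1}^n\rho/\mu(i\wedge k)$ be the stationary law of the head count under Poisson arrivals and exponential sizes. With $\gamma=(1+c_s^2)/(c_a^2+c_s^2)$, the approximation \cite[(13)]{GZ} for the mean number of jobs is
\[
A(k)=\frac{\sum_{n\ge0}\big[(n\wedge k)+\frac{1+c_s^2}{2}(n-k)^+\big]\pi(n)^\gamma}{\sum_{n\ge0}\pi(n)^\gamma}.
\]

\begin{corollary}\label{cor:mean}
Under (A1), (A2) and (A4), $|\E X(\infty)-A(k)|\le C$. Hence, in any set of limits $k$ that satisfy (A2) and (A4) with the same $L$, a minimizer of $A$ minimizes $\E X(\infty)$ to within $2C$.
\end{corollary}

\subsection{Diffusion analysis}
Two estimates drive the analysis. Both are stated in unscaled time and space.

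\begin{proposition}[State space collapse]\label{prop:ssc}
Under (A1)--(A3), $\E\int_0^tD(\tau)^2d\tau\le Crt$ for all $t\ge r^2$.
\end{proposition}

So $D$ is at most of order $\sqrt r$. Its time averages, however, are at most of order one, even against test functions with a kink.

\begin{proposition}[Averaging]\label{prop:avg}
Assume (A1)--(A3). Let $g$ be a function on $[0,\infty)$ with $|g|\le1$ and Lipschitz constant at most $1/r$. For all $w_0\ge0$ and $t\ge r^2$,
\[
\E\sup_{t'\le t}\Big|\int_0^{t'}g(V)\big[(Y-w_0)^+-(V-w_0)^+\big]d\tau\Big|\le C\Big(1+\frac{w_0}{r}\Big)t.
\]
\end{proposition}

To measure how far the initial state is from a collapsed one, put $Z_0(y)=\#\{i:y_i>y\}$ and
\[
d=\frac1r\Big(\sup_{y\ge0}|Z_0(y)-Z(0)\bar G_e(y)|+\int_0^\infty|Z_0(y)-Z(0)\bar G_e(y)|\,dy\Big).
\]
Thus $d=0$ for an empty start, and $d\to0$ when the scaled residual sizes converge to a multiple of $G_e$, as is assumed in \cite{GZ}.

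\begin{theorem}[Strong approximation by the RBM]\label{thm:path}
Assume (A1)--(A3), and fix $T\ge1$ and $\epsilon>0$. The queue and $W^*$, with $W^*(0)=\hat W(0)$, can be constructed on one probability space so that, with probability at least $1-\epsilon$,
\begin{align}
\sup_{0\le t\le T}|\hat W(t)-W^*(t)|&\le C\,r^{2/p-1},\label{eq:T1a}\\
\sup_{r^{-1/2}\le t\le T}|\hat X(t)-\Delta_K(W^*(t))|&\le C\sqrt{(\log r)/r},\label{eq:T1b}\\
\sup_{0\le t\le T}|\hat X(t)-\Delta_K(W^*(t))|&\le C\big(\sqrt{(\log r)/r}+d\big).\label{eq:T1c}
\end{align}
If $u_1$ and $v$ have finite exponential moments, the right side of \eqref{eq:T1a} can be replaced by $C(\log r)/r$.
\end{theorem}

\subsection{Steady state}
The queue regenerates whenever an arrival finds it empty. By steady state we mean the long-run time-average law of this regenerative process.

\begin{theorem}[Error of the steady-state approximation]\label{thm:ss}
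Assume (A1), (A2) and (A4). Then the regeneration cycles have finite mean length, and the following hold.
\begin{enumerate}
\item[(i)] For every $1$-Lipschitz function $\varphi$,
\[
|\E\varphi(\hat W(\infty))-\E\varphi(W^*(\infty))|\le C/r.
\]
\item[(ii)] If $\varphi(x)=\varphi(0)+\int(x-y)^+\nu(dy)$ for a signed measure $\nu$ on $[0,\infty)$, then
\[
\big|\E\varphi(\hat X(\infty))-\E\varphi\big(\Delta_K(W^*(\infty))\big)\big|\le\frac Cr\int(1+y)\,|\nu|(dy).
\]
\end{enumerate}
\end{theorem}

Part (ii) covers the mean number of jobs, the mean numbers waiting and in service, and all continuous piecewise linear costs with finitely many pieces.

\begin{remark}
The variation of $\theta'$ is used only when Proposition~\ref{prop:avg} is applied to $\theta(Z/r)-\theta(z(V)/r)$. If $\theta$ is merely Lipschitz, this term is at most $C|D|/r$, and Proposition~\ref{prop:ssc} applies instead. Both theorems then hold with $r^{-1/2}$ in place of the rates in \eqref{eq:T1a} and Theorem~\ref{thm:ss}. The bounds \eqref{eq:T1b} and \eqref{eq:T1c} are unchanged.
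\end{remark}

\subsection{Optimality of the rates}
\begin{proposition}\label{prop:lower}
There are systems satisfying (A1)--(A4) with each of the following properties. In (a) and (b), the bounds hold for every coupling with probability tending to one.
\begin{enumerate}
\item[(a)] $u_1$ and $v$ have exponential moments, and the left side of \eqref{eq:T1a} is at least $c(\log r)/r$. For each $p>4$ there is also a system in which it is at least $c\,r^{2/p-1}/\log r$.
\item[(b)] The left side of \eqref{eq:T1b} is at least $c\sqrt{(\log r)/r}$.
\item[(c)] Both errors in Theorem~\ref{thm:ss}, for $\varphi(x)=x$, are asymptotic to $1/(6r)$.
\end{enumerate}
\end{proposition}

\section{Concluding Remarks}\label{sec:end}
Under our assumptions, the diffusion approximation of the Sd-LPS queue predicts the mean number of jobs with bounded error, as it does for a classical single-server queue. The constants are not explicit. They depend on $G$ through the contraction factor in Lemma~\ref{lem:kernel}, which tends to one as the job sizes become deterministic. We have not treated dynamic concurrency limits. We also do not know whether Theorem~\ref{thm:ss}(ii) extends uniformly to all $1$-Lipschitz costs.

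\appendix

\section{State Space Collapse}\label{app:ssc}

Throughout the appendices (A1)--(A3) hold, and $t\ge r^2$ is a deterministic horizon. Fix $\alpha\in(1,5/4]$ with $(1+\alpha)^2\le p$, and put $\beta=1+\alpha$. Then
\[
\beta>2,\qquad 2\alpha\le p-2,\qquad 2\alpha<3,\qquad p-\beta\ge\alpha\beta.
\]

\subsection{The service clock}
Define
\[
S(\tau)=\int_0^\tau\frac{\mu(Z\vee1)}{Z\vee1}\,d\tau',\qquad\text{so that}\qquad c/r\le S'\le C.
\]
Round brackets refer to real time and square brackets to this clock: $F(\tau)=F[S(\tau)]$. The state processes are extended to $s<0$ by their initial values.

Number the jobs not initially in service in order of admission. Job $i$ has size $v_i$ and is in service during a clock interval $[s_i,s_i+v_i)$, where $s_i>0$. Let $B(\tau)$ count the admissions by time $\tau$; then $\E B(t)\le Ct$. Both $s_i$ and the event $\{i\le B(\tau)\}$ are determined by the arrival times and $v_1,\dots,v_{i-1}$.

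Let $\F_\tau$ be generated by the sizes of the jobs admitted by time $\tau$ and by the arrival times up to and including the first one after $\tau$. At any stopping time, the unrevealed sizes and interarrival times form i.i.d.\ sequences independent of the past. In particular, given $\F_\tau$, the difference $W(\tau)-V(\tau)$ is a sum of $Q(\tau)$ independent copies of $v-m$. Let $e(\tau)$ be the time until the next arrival. Since $\E u_1^3<\infty$, we have $\sup_\tau\E e(\tau)^2<\infty$.

Put $\vartheta=r(\mu(Z)-\rho)\id{Z>0}$, which is bounded, and let $I$ be the cumulative idle time. Then
\[
V(\tau)=V(0)+M(\tau)+\rho\big(e(\tau)-e(0)\big)-\frac1r\int_0^\tau\vartheta\,d\tau'+\rho I(\tau),
\]
where $M(\tau)=\sum_{i\le B(\tau)}(v_i-m)+m\sum_{n=2}^{\Lambda(\tau)+1}(1-\lambda u_n)$ is a martingale. Since $I$ grows only when $V=0$, the oscillation bound for the Skorokhod map gives, for $t_0\le t_1$,
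\begin{equation}\label{eq:osc}
\osc_{[t_0,t_1]}V\le C\Big(\sup_{[t_0,t_1]}|M-M(t_0)|+\max_{\Lambda(t_0)<n\le\Lambda(t_1)}u_{n+1}+e(t_0)+\frac{t_1-t_0}{r}\Big).
\end{equation}

We use the following consequence of the Burkholder--Rosenthal inequality \cite{Burk}. If $d_i$ are martingale differences whose conditional $\beta$th absolute moments are at most $a_i^\beta$, with $a_i$ predictable, then
\begin{equation}\label{eq:BR}
\E\sup_n\Big|\sum_{i\le n}d_i\Big|^\beta\le C\,\E\Big(\sum_ia_i^2\Big)^{\beta/2}.
\end{equation}

\subsection{The contraction}
In this subsection a hat denotes the Laplace transform, and $\delta_0$ is the unit mass at $0$. We need the weighted Paley--Wiener theorem \cite[Chapter~4]{GLS}. It says that if $(1+a)^bf(a)$ is integrable on $[0,\infty)$, where $b\ge0$, and $1+\hat f$ has no zero in $\operatorname{Re}\zeta\ge0$, then $\delta_0+f$ has a convolution inverse $\delta_0+f_1$ with $f_1$ in the same class.

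\begin{lemma}\label{lem:kernel}
There is a signed measure $\kappa$ on $[0,\infty)$ of total mass $1/m_e$ such that
\[
\int(1+a)^{p-2}|\kappa|(da)<\infty,\qquad m\hat\kappa\,(1-\hat G_e)=1-\hat G.
\]
The measure $J=\delta_0-m\kappa$ has the same singular part as $G$, and $\sup_{\omega\in\R}|\hat J(i\omega)|<1$.
\end{lemma}

\begin{proof}
The function $F(\zeta)=(1-\hat G_e(\zeta))(1+1/\zeta)$ is the transform of $\delta_0-G_e+\bar G_e(a)\,da$. The density part of this measure has a finite moment of order $p-2$. We have $F(0)=m_e$, and $F$ has no other zero in the closed right half-plane because $|\hat G_e|<1$ there away from $0$. Let $\delta_0+f_1$ be the inverse, and put
\[
\kappa=\big((\delta_0-G)/m+G_e\big)*(\delta_0+f_1).
\]
Since $1-\hat G=m\zeta\hat G_e$, this measure has the stated transform, mass and moment. Also $J-G$ is absolutely continuous.

For $\zeta=i\omega\ne0$ we have $\hat J=(\hat G-\hat G_e)/(1-\hat G_e)$. The number $(1-\hat G)\overline{\hat G_e}=im\omega|\hat G_e|^2$ is purely imaginary. Expanding the squares therefore gives $|1-\hat G_e|^2-|\hat G-\hat G_e|^2=1-|\hat G|^2$, that is,
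\begin{equation}\label{eq:gap}
1-|\hat J(i\omega)|^2=\frac{1-|\hat G(i\omega)|^2}{|1-\hat G_e(i\omega)|^2}.
\end{equation}
The right side is positive by (A1). At the origin, $\hat J(0)=1-m/m_e\in(-1,1)$ because $c_s^2>0$. By the Riemann--Lebesgue lemma, $\limsup_{|\omega|\to\infty}|\hat J(i\omega)|$ is at most the singular mass of $G$, which is less than one. Continuity finishes the proof.
\end{proof}

\begin{lemma}\label{lem:memory}
There is a measure $\Gamma$ on $[0,\infty)$ with $\Gamma(\{0\})\ge1$ and $\int(1+a)^{2\alpha}\Gamma(da)<\infty$ that has the following property. Let $x,y,\eta$ be Borel functions on $\R$, bounded on every half-line $(-\infty,s]$, with $x=\eta+J*y$ and $|y|\le|x|$. Then, for every $s$,
\[
x[s]^2\le\int\eta[s-a]^2\,\Gamma(da).
\]
\end{lemma}

\begin{proof}
Let $w(a)=(1+a/b)^{-2}$ and $\|f\|_s^2=\int_0^\infty f[s-a]^2w(a)^2da$. For $a,a'\ge0$ we have
\[
0\le\frac{w(a)}{w(a+a')}-1\le(1+a'/b)^2-1.
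\]
In $w(a)\int y[s-a-a']J(da')$, replace $w(a)$ by $w(a+a')$. Apply Plancherel's theorem to the main term and Minkowski's inequality to the error. This gives
\[
\|J*y\|_s\le\Big(\sup_\omega|\hat J(i\omega)|+\int\big((1+a'/b)^2-1\big)|J|(da')\Big)\|y\|_s.
\]
Fix $b$ so large that the factor is less than one. Then $\|x\|_s\le C\|\eta\|_s$.

Write $J$ as the sum of a bounded, compactly supported density and a measure $J_0$ of total variation less than one. Then
\[
|x[s]|\le|\eta[s]|+C\|\eta\|_s+(|J_0|*|x|)[s].
\]
Iteration gives $|x[s]|\le\int(|\eta[s-a]|+C\|\eta\|_{s-a})\,\Pi(da)$, where $\Pi=\sum_{n\ge0}|J_0|^{*n}$. The measure $\Pi$ is finite and has a moment of order $2\alpha$, because
\[
\int a^{2\alpha}|J_0|^{*n}(da)\le n^{2\alpha}\|J_0\|^{n-1}\int a^{2\alpha}|J_0|(da).
\]
By the Cauchy--Schwarz inequality we may take $\Gamma=C(\Pi+\Pi*w^2)$. Its moment of order $2\alpha$ is finite since $2\alpha<3$.
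\end{proof}

\subsection{The convolution equation}
For $y>0$ put $R_y(a)=(y-a)^+\id{a\ge0}$ and
\[
h(a,y)=\id{0\le a<y}-(\kappa*R_y)(a).
\]
Lemma~\ref{lem:kernel} says that $\bar G=m\kappa*\bar G_e$ on $[0,\infty)$, with both tails taken to vanish on the negative axis. This holds at every point, by right continuity. Hence $\E h(a,v)=0$ for every $a$.

Extend $Z_0$ by $Z(0)$ to $s<0$, and let $R_0(s)=\sum_i(y_i-s^+)^+$. Summing over jobs gives, on all of $\R$,
\begin{equation}\label{eq:lin}
Z=\kappa*R+\xi+\iota,\qquad \xi[s]=\sum_{i\ge1}h(s-s_i,v_i),\qquad \iota=Z_0-\kappa*R_0.
\end{equation}
For each fixed $s$, $\xi[s]$ is a sum of martingale differences. The term $\iota$ satisfies
\begin{equation}\label{eq:iota}
|\iota[s]|\le Cr\min\{(1+s^+)^{-2},\,d\}.
\end{equation}
The first bound follows from (A3) and the second moment of $|\kappa|$. For the second, note that $\iota$ is linear in $Z_0$. It vanishes when $Z_0$ is proportional to $\bar G_e$, as one sees by integrating $\bar G=m\kappa*\bar G_e$.

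Now put $\tilde X=X-\Delta(V)$ and $\tilde Q=Q-q(V)$. Since $z$ and $q$ are nondecreasing, $|\tilde Q|\le|\tilde X|$. Also $c|D|\le|\tilde X|\le C|D|$. Substituting $R=m_ez(V)-m\tilde Q$ in \eqref{eq:lin} gives the equation for the head count:
\begin{equation}\label{eq:conv}
\tilde X=\eta+J*\tilde Q,\qquad \eta[s]=\xi[s]+\iota[s]+m_e\int\big(z(V[s-a])-z(V[s])\big)\kappa(da).
\end{equation}

\subsection{Bound estimates}
Let $A_0=[0,1)$ and $A_j=[2^{j-1},2^j)$ for $j\ge1$. Put $h_j(a,y)=h(a,y)\id{a\in A_j}$, and define $\xi_j$ like $\xi$ with $h_j$ in place of $h$. For $0\le b'\le p-2$ and $1\le b\le\infty$, Young's inequality gives
\[
\|(1+a)^{b'}h(a,y)\|_{L^b(da)}\le C(1+y)^{b'+1+1/b}.
\]
Taking $b'=(p-b-1)/b$ for finite $b$, and $b'\in\{0,1\}$ for $b=\infty$, we obtain
\begin{gather}
\E\|h_j(\cdot,v)\|_b^b\le C2^{-j(p-b-1)}\quad\text{for }b\in\{2,\beta\},\label{eq:h}\\
|h(a,y)|\le C(1+y),\qquad \E h(a,v)^2\le C(1+|a|)^{-2}.\label{eq:hsup}
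\end{gather}
Let $\omega_j[s]$ be the oscillation of $V$ on the clock interval $[s-2^{j+1},s]$, and define
\[
O_j=\omega_j\wedge r,\qquad N_j[s]=O_j[s]+2^{\alpha j}\sum_{n\vee l=j}\Big(\int_{A_n}\xi_l[s-a]^2\,\Gamma(da)\Big)^{1/2}.
\]
These processes vanish for $s<0$, and $|\xi_j|\le2^{-\alpha j}N_j$.

\begin{lemma}\label{lem:dom}
With $\varrho[s]=Cr(1+s^+)^{-\alpha}$,
\begin{equation}\label{eq:dom}
|D[s]|\le C\Big(\int(\xi^2+\iota^2)[s-a]\,\Gamma(da)\Big)^{1/2}+C\sum_j2^{-\alpha j}O_j[s]\le C\sum_j2^{-\alpha j}N_j[s]+\varrho[s].
\end{equation}
Moreover,
\begin{equation}\label{eq:global}
\E\int_0^{S(t)}N_j^2\,ds\le C2^jt,\qquad \E\int_0^{S(t)}D^2\,ds\le Ct.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:memory} to \eqref{eq:conv}. If $a+a'\in A_j$, then $|z(V[s-a-a'])-z(V[s-a])|\le CO_j[s]$, because $z$ is Lipschitz and bounded by $Lr$. Also $(\Gamma*|\kappa|)(A_j)\le C2^{-2\alpha j}$. This proves the first inequality in \eqref{eq:dom}. The second follows from the triangle inequality, \eqref{eq:iota} and the bound $1+s^+\le(1+(s-a)^+)(1+a)$.

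Let $\xi_{l,t}$ be the sum $\xi_l$ restricted to $i\le B(t)$. It equals $\xi_l$ for $s\le S(t)$. By orthogonality and \eqref{eq:h},
\begin{equation}\label{eq:xi2}
\E\int_\R\xi_{l,t}^2\,ds=\E B(t)\,\E\|h_l(\cdot,v)\|_2^2\le C2^{-l(p-3)}t.
\end{equation}
Since $p-3\ge2\alpha-1$ and $\Gamma(A_n)\le C2^{-2\alpha n}$, the $L^2$ norm of $N_j-O_j$ over $s\le S(t)$ is at most
\[
C\sqrt t\,2^{\alpha j}\sum_{n\vee l=j}2^{-\alpha(n+l)+l/2}\le C2^{j/2}\sqrt t.
\]
For $O_j$, apply \eqref{eq:osc} at the stopping times $t_0=S^{-1}((s-2^{j+1})^+)\wedge t$ and $t_1=S^{-1}(s)\wedge t$. Use Doob's inequality, Wald's identity and the bound $(x/r)\wedge r\le\sqrt x$. With $\Theta(\tau)=B(\tau)+\Lambda(\tau)+\tau$, this gives
\[
\E\big[O_j[s]^2;\,s<S(t)\big]\le C\,\E\big[\Theta(t_1)-\Theta(t_0)+e(t_0)^2\id{s<S(t)}\big].
\]
Integrate over $s\ge0$. The increments of $\Theta$ contribute at most $2^{j+1}\Theta(t)$. The last term contributes at most $2^{j+1}e(0)^2+C\int_0^te^2d\tau$. This proves the first bound in \eqref{eq:global}. The second follows from \eqref{eq:dom}, because $\int_0^\infty\varrho^2ds\le Cr^2\le Ct$.
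\end{proof}

Since $d\tau\le Cr\,ds$, Proposition~\ref{prop:ssc} follows from \eqref{eq:global}.

\section{Averaging of the Collapse Error}\label{app:avg}

Fix $w_0\ge0$ and write $\bar t=(1+w_0/r)t$. The idea is that $V$ spends a fraction $O(r^{-1/2})$ of the time within $\sqrt r$ of $w_0$, and that $D$ is still at most of order $\sqrt r$ at those times.

\subsection{Time spent near a level}
Let the $n$th arrival occur at time $T_n$ and have size $\tilde v_n$. Put
\[
W_n=W(T_n-),\qquad \chi_n=\tilde v_n-\rho u_{n+1},\qquad U_n=\tilde v_n+u_{n+1}.
\]
The pair $(\tilde v_n,u_{n+1})$ is independent of $(W_n,T_n)$. We have $\E\chi_n=0$ and $\E\chi_n^2=\sigma^2/\lambda$. If $I_n$ is the idle time in $[T_n,T_{n+1})$, then
\begin{equation}\label{eq:step}
W_{n+1}-W_n=\chi_n-\frac1r\int_{T_n}^{T_{n+1}}\vartheta\,d\tau+\rho I_n.
\end{equation}
Also, with $\mathcal Y(\tau)=\sum_{n\le\Lambda(\tau)}\tilde v_n-\rho\tau$,
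\begin{equation}\label{eq:W}
W(\tau)=W(0)+\mathcal Y(\tau)-\frac1r\int_0^\tau\vartheta\,d\tau'+\rho I(\tau).
\end{equation}
Since $\E\sup_{[0,t]}\mathcal Y^2\le Ct$ and $t\ge r^2$, the Skorokhod map gives $\E\sup_{[0,t]}W^2\le C(t/r)^2$.

\begin{lemma}\label{lem:occ}
We have $\E I(t)\le Ct/r$. For $y\ge1$ and $b\ge\sqrt r$,
\begin{align}
\E\sum_{n\le\Lambda(t)}\id{|W_n-w_0|\le y}&\le Cyt/r,\label{eq:occW}\\
\E\int_0^t\Big(1+\frac{|V-w_0|}{b}\Big)^{-\alpha}d\tau&\le C(b+\sqrt{w_0})\,t/r.\label{eq:occV}
\end{align}
\end{lemma}

\begin{proof}
The function $\Upsilon(x)=\E(x+\chi_1)^+-x^+$ is continuous and nonnegative, and $\Upsilon(0)>0$. By \eqref{eq:step}, the conditional mean of $(W_{n+1}-w_0)^+-(W_n-w_0)^+$ is at least $\Upsilon(W_n-w_0)-C/r$. Summing over $n\le\Lambda(t)$ gives
\[
\E\sum_{n\le\Lambda(t)}\Upsilon(W_n-w_0)\le\E W(t)+Ct/r\le Ct/r,
\]
uniformly in $w_0$. Covering an interval by short ones gives \eqref{eq:occW}.

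On $[T_n,T_{n+1})$ we have $|W-W_n|\le CU_n$. By independence and \eqref{eq:occW},
\[
\E\int_0^t\id{|W-w_0|\le y}d\tau\le\E u_1+\E\sum_{n\le\Lambda(t)}u_{n+1}\id{|W_n-w_0|\le y+CU_n}\le Cyt/r.
\]
Taking $w_0=0$ and $y=1$ bounds $\E I(t)$. Given $\F_\tau$, Chebyshev's inequality and $mQ\le V$ show that $|W-V|\le C\sqrt V$ with probability at least $1/2$. So
\[
\PP(|V-w_0|\le y)\le2\,\PP\big(|W-w_0|\le C(y+\sqrt{w_0})\big).
\]
Integrate this over time, and sum over $y=2^nb$ with weights $2^{-\alpha n}$, to get \eqref{eq:occV}.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $C_1\ge0$. For $l\le j$ and $0\le a\le2^j$, write $N(\tau)=N_l[S(\tau)-a]$. Then
\begin{equation}\label{eq:local}
\E\int_0^tN\,\id{|V-w_0|\le\omega_j+C_1N}\,d\tau\le C2^j\bar t.
\end{equation}
Consequently,
\begin{equation}\label{eq:localD}
\E\int_0^t|D|\,\id{|V-w_0|\le|D|}\,d\tau\le C\bar t.
\end{equation}
\end{lemma}

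\begin{proof}
Choose $\ell=C_0r2^j$, with $C_0\ge1$ so large that $S$ gains at least $2^{j+2}$ over every real interval of length $\ell$. By \eqref{eq:global}, $\E\int_0^{t'}N\,d\tau\le C(t'r2^jt)^{1/2}$ for $t'\le t$. This proves \eqref{eq:local} when $2^j>r$. It also bounds the part of the integral with $\tau\le2\ell$, because $r\sqrt t\le t$. Assume from now on that $2^j\le r$, so that $\ell/r\le C\sqrt\ell$.

Fix $t_0\ge0$, and for a process $F$ define
\[
\|F\|_*=\Big(\E\Big[\frac1\ell\int_{t_0+\ell}^{t_0+2\ell}|F(\tau)|^\beta d\tau\,\Big|\,\F_{t_0}\Big]\Big)^{1/\beta}.
\]
Let $\nu$ be the number of admissions in $(t_0,t_0+2\ell]$. All but at most $k$ of these jobs finish in that interval, so their values $v_i\wedge1$ sum to at most $C\ell$. Comparison with a renewal count gives $\E[\nu^{\beta/2}\mid\F_{t_0}]\le C\ell^{\beta/2}$. The same bound holds for the number of arrivals. Let $\Omega$ be the oscillation of $V$ on $[t_0,t_0+2\ell]$. By \eqref{eq:osc} and \eqref{eq:BR},
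\[
\|\Omega\|_*\le C\big(\sqrt\ell+e(t_0)\big).
\]
For $\tau\in[t_0+\ell,t_0+2\ell]$, both $\omega_j(\tau)$ and $O_l[S(\tau)-a]$ are at most $\Omega$.

Next let $l'\le j$ and $0\le a'\le2^{j+1}$. For the same $\tau$, the sum $\xi_{l'}[S(\tau)-a']$ involves only jobs admitted in $(t_0,t_0+2\ell]$. Let $\xi^\circ$ be the sum $\xi_{l'}$ restricted to those jobs, and put $H(x)=(\E|h_{l'}(x,v)|^\beta)^{1/\beta}$. By \eqref{eq:BR} for each fixed $s$, and then Minkowski's inequality in $L^{\beta/2}(ds)$,
\[
\E\Big[\int_\R|\xi^\circ|^\beta ds\,\Big|\,\F_{t_0}\Big]\le C\,\E\Big[\int_\R\Big(\sum_iH(s-s_i)^2\Big)^{\beta/2}ds\,\Big|\,\F_{t_0}\Big]\le C\ell^{\beta/2}\|H\|_\beta^\beta,
\]
where $i$ runs over the same $\nu$ jobs. Now use $d\tau\le Cr\,ds$, \eqref{eq:h} and $p-\beta\ge\alpha\beta$:
\[
\|\xi_{l'}[S(\cdot)-a']\|_*^\beta\le C2^{-j}\ell^{\beta/2}2^{-l'(p-\beta-1)}\le C\ell^{\beta/2}2^{-\alpha\beta l'}.
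\]
Since $\beta\ge2$, Minkowski's inequality shows that the second part of $N$ has norm at most $C\sqrt\ell\,2^{\alpha l}\sum_{n\vee l'=l}2^{-\alpha(n+l')}\le C\sqrt\ell$. Hence $F=N+\Omega$ satisfies $\|F\|_*\le C(\sqrt\ell+e(t_0))$.

Put $x=|V(t_0)-w_0|$. When the indicator in \eqref{eq:local} is nonzero, $x\le(2+C_1)F$. The integrand is therefore at most $C\min(F,F^\beta x^{-\alpha})$. Treating the cases $e(t_0)\le\sqrt\ell$ and $e(t_0)>\sqrt\ell$ separately, we find that its conditional average over $[t_0+\ell,t_0+2\ell]$ is at most
\[
C\sqrt\ell\,(1+x/\sqrt\ell)^{-\alpha}+Ce(t_0).
\]
Take expectations, integrate over $t_0\in[0,t]$ and apply \eqref{eq:occV}. The part of \eqref{eq:local} with $\tau\ge2\ell$ is then at most $C\sqrt\ell(\sqrt\ell+\sqrt{w_0})t/r+Ct\le C2^j\bar t$.

For \eqref{eq:localD}, fix $\alpha'\in(1,\alpha)$. By \eqref{eq:dom}, at each time either $|D|\le2\varrho$ or $|D|\le C2^{-\alpha'j}N_j$ for some $j$. So the integrand is at most
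\[
2\varrho+C\sum_j2^{-\alpha'j}N_j\,\id{|V-w_0|\le CN_j}.
\]
Apply \eqref{eq:local} with $l=j$ and $a=0$, and note that $\int_0^t\varrho\,d\tau\le Cr^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avg}}

\paragraph{Step 1: linearization and change of clock.}
The difference $(Y-w_0)^+-(V-w_0)^+$ equals $D\id{V>w_0}$ up to the integrand in \eqref{eq:localD}. Also
\[
\frac{d\tau}{ds}=\frac{Z\vee1}{\mu(Z\vee1)}=\frac{z(V)}{\rho}+O(1+|D|),
\]
and $\E\int_0^{S(t)}(1+D^2)ds\le Ct$. Put $\psi(w)=g(w)z(w)\id{w>w_0}$, so that $|\psi|\le Lr$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{s'\le S(t)}\Big|\int_0^{s'}\psi(V)D\,ds\Big|\le C\bar t.
\end{equation}
By \eqref{eq:lin},
\begin{equation}\label{eq:Dsplit}
\frac{D[s]}{m_e}=\iota[s]+\sum_j\xi_j[s]+\int\big(R[s-a]-R[s]\big)\kappa(da).
\end{equation}
By \eqref{eq:iota}, the first term contributes at most $Cr^2$.

\paragraph{Step 2: the variation of $\psi(V)$.}
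Let $\Psi_j[s]$ be the supremum of $|\psi(w)-\psi(V[s])|$ over $w\ge0$ with $|w-V[s]|\le\omega_j[s]$. The function $gz$ is $C$-Lipschitz and bounded by $Lr$, and $z(V)\le Z+C|D|$. Hence
\[
\Psi_j\le C(O_j+|D|)+Z\,\id{|V-w_0|\le\omega_j}.
\]
Let $0\le a\le2^j$. For the first term use the Cauchy--Schwarz inequality and \eqref{eq:global}. For the second use $Z\,ds\le C\,d\tau$ and \eqref{eq:local} at scale $j\vee l$. This gives, for all $l$,
\begin{equation}\label{eq:NPsi}
\E\int_0^{S(t)}N_l[s-a]\,\Psi_j[s]\,ds\le C2^{j\vee l}\bar t.
\end{equation}
Sum over $l$ using \eqref{eq:dom}. The term $\varrho$ contributes at most $Cr^2(1+a)$, since $\Psi_j\le Cr$. Thus
\begin{equation}\label{eq:DPsi}
\E\int_0^{S(t)}|D[s-a]|\,\Psi_j[s]\,ds\le C2^j\bar t.
\end{equation}

\paragraph{Step 3: the terms $\xi_j$.}
Replace $\psi(V[s])$ by $\psi(V[s-2^{j+1}])$. By \eqref{eq:NPsi} and $|\xi_j|\le2^{-\alpha j}N_j$, this costs at most $C2^{(1-\alpha)j}\bar t$. Now put
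\[
\Xi_n=\int_{n2^j}^{(n+1)2^j}\psi(V[s-2^{j+1}])\,\xi_{j,t}[s]\,ds,\qquad n\ge0.
\]
The first factor is known at clock time $((n-1)2^j)^+$, and the second involves only jobs admitted after that time. So $\Xi_n$ has conditional mean zero at that time. It is known at clock time $(n+1)2^j$. The even and the odd terms therefore form two martingale difference sequences.

The square of $\Xi_n$, and of the integral over any part of its block, is at most $Cr^22^j$ times the integral of $\xi_{j,t}^2$ over the block. By Doob's inequality and \eqref{eq:xi2}, the expected supremum of the integral is at most
\[
Cr2^{j/2}\big(2^{-j(p-3)}t\big)^{1/2}\le C2^{-j(p-4)/2}t.
\]
Both bounds are summable in $j$, because $\alpha>1$ and $p>4$.

\paragraph{Step 4: the increments of $R$.}
Let $\Phi(w)=\int_0^w\psi(x)z'(x)dx$ and $P=m_e\Phi(V)-m\psi(V)\tilde Q$. Since $R=m_ez(V)-m\tilde Q$,
\begin{multline*}
\psi(V[s])\big(R[s-a]-R[s]\big)-\big(P[s-a]-P[s]\big)\\
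=m_e\int_{V[s]}^{V[s-a]}\big(\psi(V[s])-\psi(x)\big)z'(x)dx-m\big(\psi(V[s])-\psi(V[s-a])\big)\tilde Q[s-a].
\end{multline*}
For $a\in A_j$, the right side is at most $C(O_j[s]+|D[s-a]|)\Psi_j[s]$ in absolute value. By \eqref{eq:NPsi} and \eqref{eq:DPsi}, the expected integral of this bound is at most $C2^j\bar t$.

The increments of $P$ telescope. We have $|P|\le C(r^2+D^2)$, and $|D|\le Cr$ at negative times. So, for $s'\le S(t)$,
\[
\Big|\int_0^{s'}\big(P[s-a]-P[s]\big)ds\Big|=\Big|\int_{-a}^0P\,ds-\int_{s'-a}^{s'}P\,ds\Big|\le Car^2+C\int_0^{S(t)}D^2ds.
\]
The last term of \eqref{eq:Dsplit} thus contributes at most $C\bar t\sum_j2^j|\kappa|(A_j)\le C\bar t$. This proves \eqref{eq:goal}. \qed

\subsection{Comparison of $V$ with the true workload}
\begin{lemma}\label{lem:VW}
We have
\[
\E\int_0^t|z(W)-z(V)|\,d\tau\le Ct,\qquad \int_0^t\big|\E(W-w_0)^+-\E(V-w_0)^+\big|\,d\tau\le C\bar t.
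\]
\end{lemma}

\begin{proof}
Condition on $\F_\tau$. Then $W-V$ has mean zero, second moment at most $CQ$ and fourth moment at most $CQ^2$.

For the first bound, note that $m_e|z(W)-z(V)|\le(|W-V|-mq(V))^+$, which vanishes if $Q=0$. If $0<Q\le2q(V)$, its conditional mean is at most $CQ/q(V)\le C$. If $Q>2q(V)$, then $Z=k$ and $D=mQ-(V-km_e)$, so $D\ge mQ/2$ and $D\ge|V-km_e|$. In that case the conditional mean is at most
\[
C\sqrt Q\le CQ\le C|D|\,\id{|V-km_e|\le|D|}.
\]
Apply \eqref{eq:localD} with $w_0=km_e$.

For the second bound, put $x=|V-w_0|$ and $b=\sqrt{r+w_0}$. The linear term has conditional mean zero. So the conditional mean of $(W-w_0)^+-(V-w_0)^+$ is at most that of $(|W-V|-x)^+$ in absolute value. Since $mQ\le w_0+x$, the latter is at most
\[
C\min(\sqrt Q,\,Q^2/x^3)\le C+Cb(1+x/b)^{-\alpha}.
\]
Apply \eqref{eq:occV}.
\end{proof}

By (A2), $\theta(z(w)/r)=\theta(0)+r^{-1}\int(w-w_0)^+\nu(dw_0)$ for a signed measure $\nu$ on $[0,km_e]$ of total variation at most $C$. Since $Z=z(Y)$, Proposition~\ref{prop:avg} yields, for $g$ as in that proposition,
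\begin{equation}\label{eq:drift}
\E\sup_{t'\le t}\Big|\int_0^{t'}g(V)\big[\theta(Z/r)-\theta(z(V)/r)\big]d\tau\Big|\le Ct/r.
\end{equation}

\section{Diffusion and Steady State Analysis}

\subsection{Proof of Theorem~\ref{thm:path}}
Take $t=r^2T+1$. We write $O_P(x)$ for a quantity that is at most $Cx$ outside an event of any prescribed probability, with $C$ depending on that probability.

\paragraph{Step 1: the workload.}
We use the strong approximation for stopped sums, which goes back to \cite{CDH}, in the form of \cite[Theorem~2]{BaSh2} and \cite[Corollary~1]{BaSh1}. The input can be constructed together with a standard Brownian motion $\mathsf B$ so that
\[
\PP\Big(\sup_{[0,t]}|\mathcal Y-\sigma\mathsf B|\ge x\Big)\le Ctx^{-p}.
\]
Under exponential moments it can be constructed so that $\PP(\sup_{[0,t]}|\mathcal Y-\sigma\mathsf B|\ge C\log t+x)\le Ce^{-cx}$.

Let $W^\circ$ be the reflected diffusion started at $W(0)$, driven by $\sigma\mathsf B$, with drift $-r^{-1}\theta(z(W^\circ)/r)$. Then $W^*=W^\circ(r^2\cdot)/r$ has the required law. By \eqref{eq:W}, $W$ solves the same reflected equation with $\mathcal Y-\mathcal E$ in place of $\sigma\mathsf B$, where
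\[
\mathcal E(\tau)=\frac1r\int_0^\tau\big[\vartheta-\theta(z(W)/r)\big]d\tau'.
\]
Split the integrand as
\[
\big[\vartheta-\theta(Z/r)\big]+\big[\theta(Z/r)-\theta(z(V)/r)\big]+\big[\theta(z(V)/r)-\theta(z(W)/r)\big].
\]
Bound the first term by (A2) and $\E I(t)\le Ct/r$, the second by \eqref{eq:drift}, and the third by Lemma~\ref{lem:VW}. This gives $\E\sup_{[0,t]}|\mathcal E|\le Ct/r^2\le C$.

The drift has Lipschitz constant $C/r^2$, and the Skorokhod map is $2$-Lipschitz. Gronwall's inequality gives
\[
\sup_{[0,t]}|W-W^\circ|\le C\sup_{[0,t]}\big(|\mathcal Y-\sigma\mathsf B|+|\mathcal E|\big).
\]
This proves both workload bounds.

\paragraph{Step 2: oscillations.}
Put $b_r=\sqrt{r\log r}$, and note that $r^{2/p}b_r=o(r)$. Up to time $t$ there are $O_P(r^2)$ jobs, and both $W$ and the partial sums of $v_i-m$ are $O_P(r)$. Since $mQ\le W+|V-W|$, we have $\sup Q=O_P(r)$.

The partial sums can be approximated by a Brownian motion with error $O_P(r^{2/p})$ \cite{KMT}. By the Brownian modulus of continuity, they vary by $O_P(b_r)$ over all blocks of $O(r)$ consecutive indices. Hence $\sup_{[0,t]}|W-V|=O_P(b_r)$. In the same way, Step~1 shows that $W$ varies by $O_P(b_r)$ over all real intervals of length $O(r)$ in $[0,t]$. Therefore $\sup\omega_0=O_P(b_r)$. Since $\sup\omega_j\le2^j\sup\omega_0$,
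\begin{equation}\label{eq:Osup}
\sup_{s\le S(t)}\sum_j2^{-\alpha j}O_j[s]=O_P(b_r).
\end{equation}

\paragraph{Step 3: the martingale term.}
For $C_2$ large, put $n_r=\lceil C_2r^2\rceil$ and $v_*=C_2r^{2/p}$. Let $\mathcal A$ be the event that
\begin{itemize}
\item $B(t)\le n_r$ and $v_i\le v_*$ for all $i\le n_r$, and
\item no clock interval of length one contains more than $C_2r$ of $s_1,\dots,s_{n_r}$.
\end{itemize}
This event has probability as close to one as we wish. For the second condition, note that the jobs admitted in a clock interval of length one satisfy $\sum(v_i\wedge1)\le2k$. Then apply Hoeffding's inequality to each block of $\lfloor C_2r\rfloor$ consecutive jobs.

Fix $s$. In the first $n_r$ terms of $\xi[s]$, replace $h(s-s_i,v_i)$ by $h(s-s_i,v_i)\id{v_i\le v_*}$ minus its conditional mean. On $\mathcal A\cap\{s\le S(t)\}$, this changes $\xi[s]$ by at most $Cn_rv_*^{1-p}\le Cr^{2/p}$. By \eqref{eq:hsup}, the new martingale has increments bounded by $Cr^{2/p}$, and its predictable variation is at most $Cr$ on $\mathcal A$.

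Freedman's inequality \cite{Freedman} says that, for increments bounded by $b$, the event that the sum exceeds $x$ in absolute value and the predictable variation is at most $y$ has probability at most $2\exp(-x^2/(2y+2bx))$. So, for $C_3$ large,
\[
\PP\big(\mathcal A,\ s\le S(t),\ |\xi[s]|>C_3b_r\big)\le r^{-20}.
\]
On $\mathcal A$ we have $|\xi|\le Cr^3$ up to clock time $S(t)\le Cr^2$. Using $d\tau\le Cr\,ds$, we get
\[
\E\,1_{\mathcal A}\int_0^t\!\!\int\big(\xi[S(\tau)-a]^2-C_3^2b_r^2\big)^+\Gamma(da)\,d\tau\le Cr^{-11}.
\]
Thus, on $\mathcal A$ and apart from an event of vanishing probability, $\int\xi[S(\tau)-a]^2\Gamma(da)\le Cb_r^2$ for all $\tau\le t$ outside a set of Lebesgue measure less than one. Outside that set, \eqref{eq:dom}, \eqref{eq:iota} and \eqref{eq:Osup} give
\begin{equation}\label{eq:good}
|\tilde X(\tau)|\le O_P(b_r)+Cr\min\{d,\,(1+\tau/r)^{-\alpha}\}.
\end{equation}

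\paragraph{Step 4: removing the exceptional times.}
The head count increases only at arrivals. The largest number of arrivals in a unit interval of $[0,t]$ is $O_P(b_r)$, because these counts have exponential tails. Together with Step~2, this gives
\[
\tilde X(\tau_2)\le\tilde X(\tau_1)+O_P(b_r)\quad\text{uniformly in }\tau_1\le\tau_2\le\tau_1+1.
\]
Every $\tau\le r^2T$ has a time satisfying \eqref{eq:good} within distance one on each side. For $\tau<1$ we use time $0$ on the left, where $|\tilde X(0)|\le Cr\min\{d,1\}$. So \eqref{eq:good} holds for all $\tau\le r^2T$. For $\tau\ge r^{3/2}$ its last term is at most $C\sqrt r$. Finally,
\[
|X-\Delta(W^\circ)|\le|\tilde X|+C|V-W|+C|W-W^\circ|,
\]
which gives \eqref{eq:T1b} and \eqref{eq:T1c}. \qed

\subsection{Proof of Theorem~\ref{thm:ss}}
Start the queue empty, so that (A3) holds. We first compare the workload with the generator of the RBM.

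\begin{lemma}\label{lem:ito}
Suppose that $f(0)=f'(0)=0$, $|f''|\le1$ and $f''$ is $1$-Lipschitz. Then
\[
\Big|\E\int_0^t\Big[\frac{\sigma^2}2f''(W/r)-\vartheta f'(W/r)\Big]d\tau-r^2\,\E f(W_{\Lambda(t)+1}/r)\Big|\le Ct/r.
\]
\end{lemma}

\begin{proof}
Put $F(w)=r^2f(w/r)$. Then $|F'(w)|\le w$, $|F''|\le1$, and $F''$ has Lipschitz constant $1/r$. If $I_n>0$, then $W_n+\tilde v_n\le Cu_{n+1}$. Taylor's formula and \eqref{eq:step} therefore give
\begin{align*}
F(W_{n+1})-F(W_n)={}&F'(W_n)\chi_n+\tfrac12F''(W_n)\big(\chi_n^2-\sigma^2u_{n+1}\big)\\
&+\int_{T_n}^{T_{n+1}}\Big[\frac{\sigma^2}2f''(W/r)-\vartheta f'(W/r)\Big]d\tau\\
&+O\Big(\frac{1+U_n^3}{r}+u_{n+1}^2\id{W_n\le Cu_{n+1}}\Big).
\end{align*}
The first two terms on the right have conditional mean zero. Sum over $n\le\Lambda(t)$, and note that $W_1=0$. By independence and \eqref{eq:occW}, the error terms have total mean at most $Ct/r$. The integrals cover $[u_1,t+e(t)]$. Replacing this interval by $[0,t]$ costs at most $C\,\E[u_1+e(t)(1+W(t)/r)]\le Ct/r$.
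\end{proof}

\paragraph{Step 1: stability.}
Taking $f(w)=w^2/2$ gives $\E\int_0^t\vartheta W\,d\tau\le Crt$. When $Z=k$, (A4) gives $\vartheta\ge1/(2L)$. When $Z<k$, we have $W=V\le km_e+|D|$. With Proposition~\ref{prop:ssc} we obtain
\begin{equation}\label{eq:ces}
\E\int_0^tW\,d\tau\le Crt.
\end{equation}
Since $\chi_1$ is centered and nondegenerate, there is $c>0$ such that
\[
\tilde v_n-u_{n+1}\min_{i\le k}\mu(i)\le-c\quad\text{and}\quad u_{n+1}\le1/c
\]
hold together with probability at least $c$. On this event $W_{n+1}\le(W_n-c)^+$. So, for fixed $r$, from any time $\tau$ with $W(\tau)\le C_4r$ and $e(\tau)\le C_4$, a regeneration occurs within a bounded time with probability bounded below. By \eqref{eq:ces}, such times have an expected density of at least $1/2$ when $C_4$ is large. The expected number of regenerations thus grows linearly. By the elementary renewal theorem, the cycles have finite mean length.

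Expected time averages of nonnegative functions of the state therefore converge to steady-state means. These are finite for $W$ and $X$, by \eqref{eq:ces} and $m\E Q\le\E V=\E W$.

\paragraph{Step 2: the Poisson equation.}
By truncation we may assume in (i) that $\varphi(0)=0$ and that $\varphi$ is eventually constant. Let $\varpi$ be the density of $W^*(\infty)$ and $\bar\varphi=\int\varphi\varpi$, so that $|\bar\varphi|\le C$. Define $f$ by $f(0)=0$ and
\[
f'(w)=\frac{2}{\sigma^2\varpi(w)}\int_0^w(\varphi-\bar\varphi)\varpi.
\]
Then $f'(0)=0$ and
\begin{equation}\label{eq:poisson}
\tfrac12\sigma^2f''-\theta_Kf'=\varphi-\bar\varphi.
\end{equation}
On $[0,Km_e]$, the formula bounds $f'$, and then \eqref{eq:poisson} bounds $f''$. For $w\ge Km_e$,
\[
f'(w)=-\frac2{\sigma^2}\int_0^\infty\big(\varphi(w+y)-\bar\varphi\big)e^{-2\theta(K)y/\sigma^2}dy.
\]
So $|f''|\le L$ there, and $f'$ is eventually constant. Differentiating \eqref{eq:poisson}, and using $\theta_K'=0$ beyond $Km_e$, shows that $f''$ is $C$-Lipschitz. Lemma~\ref{lem:ito} now gives
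\begin{multline}\label{eq:stein}
\E\int_0^t\big(\varphi(W/r)-\bar\varphi\big)d\tau=\E\int_0^tf'(W/r)\big[\vartheta-\theta(z(W)/r)\big]d\tau\\
+r^2\,\E f(W_{\Lambda(t)+1}/r)+O(t/r).
\end{multline}
The function $f$ grows at most linearly, $W_{\Lambda(t)+1}\le W(t)$, and $\liminf_{t\to\infty}\E W(t)<\infty$ by \eqref{eq:ces}. For fixed $r$ and $\varphi$, the middle term on the right is therefore $o(t)$ along some sequence $t\to\infty$.

\paragraph{Step 3: the drift error.}
We make three replacements in the first term on the right of \eqref{eq:stein}. Each costs $O(t/r)$.
\begin{enumerate}
\item Replace $\vartheta$ by $\theta(Z/r)$. Since $f'(0)=0$, idle periods do not contribute, and the integrand changes by at most $CW/r^2$. Use \eqref{eq:ces}.
\item Replace $f'(W/r)$ by $g(W)$, where $g(w)=f'(m_ez(w)/r)$. The change is at most $C(W-km_e)^+|Z-z(W)|/r^2$. This is nonzero only if $W>km_e$ and $Z<k$. In that case $W=V$ and $|D|=(W-km_e)+m_e(k-Z)$, so the change is at most $CD^2/r^2$. Use Proposition~\ref{prop:ssc}.
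\item Replace $W$ by $V$. The integrand is now a $C/r$-Lipschitz function of $z(W)$. Use Lemma~\ref{lem:VW}.
\end{enumerate}
What remains is $O(t/r)$ by \eqref{eq:drift}, because $|g|\le C$ and $g$ is $C/r$-Lipschitz. Divide \eqref{eq:stein} by $t$ and let $t\to\infty$ along the chosen sequence. This proves (i).

\paragraph{Step 4: the head count.}
It suffices to prove (ii) for $\varphi(x)=(x-y)^+$. The function $w\mapsto(\Delta(w)-ry)^+$ is a combination of at most two functions $(w-w_0)^+$, with bounded coefficients and $w_0\le Cr(1+y)$. Since $X=\Delta(Y)$, Proposition~\ref{prop:avg} with $g=1$ and Lemma~\ref{lem:VW} give
\[
\Big|\E\int_0^t\big[(X-ry)^+-(\Delta(W)-ry)^+\big]d\tau\Big|\le C(1+y)t.
\]
Divide by $rt$ and let $t\to\infty$. Then apply (i) to the $C$-Lipschitz function $\varphi\circ\Delta_K$. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}
Since $2m_e/\sigma^2=\gamma/\rho$, the density of $W^*(\infty)/m_e$ is proportional to
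\[
\phi(x)=\exp\Big(-\frac\gamma\rho\int_0^x\theta(y\wedge K)dy\Big).
\]
By (A2) and (A4), $\phi+|\phi'|\le Ce^{-cx}$ and $\int\phi\ge c$. Expanding $\log(\rho/\mu(i\wedge k))$ gives
\[
\big(\pi(n)/\pi(0)\big)^\gamma=\phi(n/r)\exp\big(O((1+n/r)/r)\big).
\]
The bracket in $A(k)$ equals $r\Delta_K(m_en/r)$. So $A(k)/r$ is a ratio of two Riemann sums with mesh $1/r$, each within $O(1/r)$ of its integral. Hence $A(k)/r=\E\Delta_K(W^*(\infty))+O(1/r)$. Apply Theorem~\ref{thm:ss}(ii) with $\varphi(x)=x$. \qed

\section{Analysis of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In all the examples the interarrival times equal $1$, $k=r$, $\theta\equiv1$ and $\mu\equiv m+1/r$. The system starts empty unless we say otherwise.

(a) Since $W^*$ is continuous, the left side of \eqref{eq:T1a} is at least $1/(2r)$ times the largest of the first $r^2$ job sizes. For exponential sizes of mean one, this maximum exceeds $\log r$ with probability tending to one. If $G$ has a density and $\bar G(x)\sim x^{-p}(\log x)^{-2}$, then $\E v^p<\infty$, and the maximum exceeds $r^{2/p}/\log r$ with probability tending to one.

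(b) Let $G$ be uniform on $[1,1+\varepsilon]$, where $\varepsilon\le1$. Start with $r$ waiting jobs and $r$ jobs in service whose residual sizes are i.i.d.\ with law $G_e$. Then $d\to0$ and $\hat X(0)=2$. By Theorem~\ref{thm:path}, the buffer stays nonempty up to time $r^{1.95}$ with probability tending to one.

While the buffer is nonempty, $S(\tau)=\mu\tau/r$, and in the service clock the departures are the points of $r$ independent stationary renewal processes. Continue these processes indefinitely, and consider the clock windows
\[
\big(nr^{0.6},\,nr^{0.6}+\tfrac12\big],\qquad 1\le n\le r^{0.3}.
\]
In real time the windows lie in $[r^{3/2},r^{1.95}]$. Each has length at most $r$ and contains $r/(2m)+O(1)$ arrivals. The number of renewal points in a window is binomial with parameters $r$ and $1/(2m)\in[1/3,1/2]$. By Stirling's formula, it exceeds its mean by $c_0\sqrt{r\log r}$ with probability at least $r^{-0.2}$, where $c_0>0$ is an absolute constant.

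The residual life process of $G$ satisfies Doeblin's condition, so it mixes at a uniform exponential rate. The joint law of the window counts is therefore within $o(1)$ in total variation of the product law. So, with probability tending to one, $X$ changes by at least $c_0\sqrt{r\log r}-O(1)$ across one of the windows.

On the other hand, $\Delta$ is $2$-Lipschitz and $\sigma=\varepsilon/\sqrt{12}$. By Gaussian tail bounds, with probability tending to one, $r\Delta_K(W^*(\cdot/r^2))$ changes by at most $C_5\varepsilon\sqrt{r\log r}+O(1)$ across every window, where $C_5$ is absolute. Choose $\varepsilon<c_0/(2C_5)$.

(c) Let the sizes be exponential with mean one. Then $X$ is the queue length of a $D/M/1$ queue, and $\E X(\infty)=\E W(\infty)=1/y$, where $y>0$ solves $(1-e^{-y})/y=r/(r+1)$. Expansion gives $1/y=r/2+1/6+o(1)$. Here $\Delta_K(w)=w$ and $\E W^*(\infty)=1/2$, so both errors are asymptotic to $1/(6r)$.
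\end{proof}

\end{document}
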